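# Weak Coresets for F1 and MCC at a Fixed Prediction Budget, and the Halving Lines Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The F1 score and the Matthews Correlation Coefficient (MCC) have no small strong coresets, so one restricts the set of classifiers. We study linear classifiers in the plane that predict a prescribed number of positives. We show that the optimal coreset size is then governed, from above and from below, by the maximum number of halving lines of a point set. In particular, coresets of size $\epsilon^{-1-o(1)}$ exist if and only if the halving lines conjecture of Erdős, Lovász, Simmons and Straus holds. Unconditionally, $\epsilon^{-1}2^{\Omega(\sqrt{\log(1/\epsilon)})}$ points are necessary, even for balanced data and accurate classifiers, and $\tilde O(\epsilon^{-8/7})$ points suffice for every class imbalance.

## 1 Introduction

Malaviya, Dasgupta, and Chhaya (2023) showed that a coreset preserving F1 or MCC with relative error for all classifiers may have to contain the whole dataset. They therefore turned to weak coresets, which serve only a set of accurate classifiers. For these they showed that stratified uniform sampling works with $O(\epsilon^{-2})$ points, times factors that depend on the VC dimension, the accuracy threshold and the class imbalance. They asked whether better additive guarantees are possible.

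We ask how far a restriction of the queries can take us. On a given dataset, F1 and MCC are nonlinear only through the fraction of predicted positives. In many uses this fraction is fixed in advance, because only $k$ cases can be acted on. Precision at $k$ and the precision-recall break-even point are defined in this way. We call $k$ the *budget*, and we study weak coresets for the classifiers with budget $k$.

Already in the plane, the answer differs from the bounds given by sampling and by halfplane discrepancy. Write $L=\log_2(1/\epsilon)$. Let $S(\epsilon)$ be the optimal coreset size for either measure, and let $\varphi(x)$ be the largest number of halving lines per point in a set of at most $x$ points. Section 2 has the exact definitions. The contributions are these.

1. We prove that $S(\epsilon)=\Omega\big(\epsilon^{-1}2^{\sqrt{L/2}}/L^{3/2}\big)$. This holds for balanced classes, for classifiers with $F_1\ge 0.9$, and for coresets with arbitrary points and weights. So size $\epsilon^{-1}\,\mathrm{polylog}(1/\epsilon)$ is impossible.

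2. We turn *every* point set with many halving lines into a hard dataset, and we show that halving lines are the only obstruction:
$$\Omega\left(\frac{\sqrt{\varphi(\epsilon^{-1/4})}}{\epsilon\,L^{3/2}}\right)\le S(\epsilon)\le O\left(\frac{\sqrt{\varphi(\epsilon^{-2})\,L}}{\epsilon}\right).$$
Hence $S(\epsilon)=\epsilon^{-1-o(1)}$ is equivalent to the halving lines conjecture.

3. We prove that $S(\epsilon)=O(\epsilon^{-8/7}L^{4/7})$, with no dependence on the imbalance. The best earlier bound we know is $O(\epsilon^{-4/3})$, and that exponent is optimal when the budget is not fixed.

4. If linear scores are replaced by single-crossing scores, the necessary size exceeds $1/\epsilon$ by a polynomial factor.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 proves the lower bounds, Section 5 constructs the coresets, and Section 6 lists what is left open.

## 2 Background

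A dataset $X$ consists of $n$ points in $\mathbb R^2$, of which $Y^+\ge1$ are labeled positive and $Y^-\ge 1$ negative. A query $q$ is an open halfplane, and the points in it are predicted positive. Let $tp,fp,tn,fn$ be the usual counts, and put $T'=Y^+/n$ and $P'=(tp+fp)/n$. Then
$$F_1(q)=\frac{2\,tp/n}{T'+P'},\qquad MCC(q)=\frac{tp/n-T'P'}{\sqrt{T'(1-T')P'(1-P')}}.\tag{1}$$
On a labeled set with nonnegative weights, $\tilde F_1$ and $\widetilde{MCC}$ are computed in the same way from the weighted counts. A score with zero denominator is $0$. Let $Q_k$ be the set of queries that contain exactly $k$ points of $X$.

**Definition 2.1.** A weighted labeled set is a *weak $\epsilon$-coreset at budget $k$* for MCC if $|\widetilde{MCC}(q)-MCC(q)|\le\epsilon$ for all $q\in Q_k$. It is one for $F_1$ if $|\tilde F_1(q)-F_1(q)|\le\epsilon\sqrt{T'}$ for all $q\in Q_k$. For either measure, $S(\epsilon)$ is the least $m$ such that, for every dataset and every $k\in[n/4,3n/4]$, some weighted subset of at most $m$ points is such a coreset.

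On balanced data the factor $\sqrt{T'}$ is a constant. For rare positives it makes the requirement stronger than additive error $\epsilon$, which would say little because $F_1\le 8T'$. In all cases it gives relative error $\epsilon/\gamma$ on queries with $F_1\ge\gamma$. Every statement about $S(\epsilon)$ below holds for both measures.

A *halving edge* of a $\nu$-point set is a segment between two of its points whose line has $(\nu-2)/2$ points strictly on each side. Let $h(\nu)$ be the maximum number of halving edges, and let
$$\varphi(x)=\max\{h(\nu)/\nu:\ \nu\le x,\ \nu\text{ even}\}.$$
The *halving lines conjecture* states that $\varphi(x)=x^{o(1)}$.

Throughout, $\epsilon$ is sufficiently small, and $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Related Work

Joachims (2005) optimized F1, precision at $k$ and the break-even point with a multivariate SVM. Kar, Narasimhan, and Jain (2015) gave surrogates and uniform convergence bounds for precision at $k$. Malaviya, Dasgupta, and Chhaya (2023) introduced coresets for F1 and MCC, using the sampling theorem of Li, Long, and Srinivasan (2001).

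Discrepancy theory beats sampling in fixed dimension (Matoušek, Welzl, and Wernisch 1993). Halfplanes have $\epsilon$-approximations of size $O(\epsilon^{-4/3})$ (Matoušek 1995), and this is tight (Alexander 1990). Taking one for each class gives $S(\epsilon)=O(\epsilon^{-4/3})$. Alexander's bound uses halfplanes of all sizes and does not apply to $Q_k$. We know of no earlier lower bound for a fixed budget that is superlinear in $1/\epsilon$.

The halving lines problem is due to Lovász (1971) and Erdős et al. (1973). Dey (1998) proved $h(\nu)=O(\nu^{4/3})$, and a recent preprint lowers the exponent by an unspecified constant (OpenAI 2026). Tóth (2001) constructed sets with $\nu\,2^{\Omega(\sqrt{\log\nu})}$ halving edges, and Nivasch (2008) simplified and improved the construction. For pseudolines, a polynomially superlinear lower bound has recently appeared (arXiv:2612.34200).

We borrow several ideas. Tóth and Nivasch replace the ends of a halving edge by arithmetic progressions and put a new point between them. We put a whole grid there, in a way that works for an arbitrary starting configuration. Lemma 4.1 is a discrete version of the Fourier method for discrepancy (Beck and Chen 1987). Section 5 uses the shortcutting of levels (Matoušek 1990), Dey's crossing argument, and iterated partial coloring (Lovett and Meka 2015).

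## 4 Lower Bounds

We first show that halfplanes in $O(r)$ equally spaced directions distinguish many labelings of a grid, with a gap of $\Omega(\sqrt r)$. We then place one grid on each halving edge so that all these halfplanes have the same budget.

### 4.1 Labelings of a grid

For integers $H\ge r\ge1$ with $H$ even, let $G=\{0,\dots,r-1\}\times\{0,\dots,H-1\}$ and $g=rH$. A *cut* is a set
$$G(a,b)=\{(i,y)\in G:\ y-ai/(4r)<b\},\qquad a\in\mathbb Z,\quad |a|<4r,\quad b\in\mathbb R.$$

**Lemma 4.1.** There is a family $\mathcal C$ of at least $2^{cg}$ subsets of $G$, each of size $g/2$, with the following property. For distinct $U,V\in\mathcal C$, some cut $K$ satisfies $\big||U\cap K|-|V\cap K|\big|\ge\sqrt r/108$.

*Proof.* The greedy Gilbert–Varshamov argument gives $2^{cg}$ sets of size $g/2$ with pairwise symmetric differences of size at least $g/4$. Fix two of them and let $\chi=\mathbf 1_U-\mathbf 1_V$, so that $\|\chi\|_2^2\ge rH/4$. Put $A=4r$ and $\mathrm e(t)=e^{2\pi\sqrt{-1}\,t}$, and define
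$$w_a(b)=\chi\big(G(a,b+\tfrac18)\big)-\chi\big(G(a,b-\tfrac18)\big).$$
The Fourier transform of $w_a$ is
$$\hat w_a(\xi)=\frac{\sin(\pi\xi/4)}{\pi\xi}\sum_i Z_i(\xi)\,\mathrm e(\xi ai/A),\qquad Z_i(\xi)=\sum_y\chi(i,y)\,\mathrm e(-\xi y).$$
For $\xi\in[1,2]$ the first factor is at least $1/(2\pi)$.

The Fejér kernel $F(t)=\sum_{|a|<A}(1-|a|/A)\,\mathrm e(at)$ satisfies $F(0)=A$, and $0\le F(t)\le1/(4At^2)$ for $0<|t|\le1/2$. For $\xi\in[1,2]$ and $i\ne i'$ this gives $F(\xi(i-i')/A)\le A/(4(i-i')^2)$. The sum of these terms over $i'\neq i$ is at most $\pi^2A/12<5A/6$. By diagonal dominance,
$$\sum_{|a|<A}\Big(1-\frac{|a|}A\Big)|\hat w_a(\xi)|^2\ge\frac{A}{24\pi^2}\sum_i|Z_i(\xi)|^2.$$

Integrate over $[1,2]$ and apply Plancherel's theorem. The weights $1-|a|/A$ sum to $A$, so some $a$ has $\|w_a\|_2^2\ge\|\chi\|_2^2/(24\pi^2)$. The function $w_a$ is supported on an interval of length at most $3H$. Hence $|w_a(b)|\ge\sqrt{r/(288\pi^2)}\ge\sqrt r/54$ for some $b$. One of the two cuts that define $w_a(b)$ is as required. ∎

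### 4.2 Placing grids on halving edges

A *$(\nu,\kappa,D)$-star system* is a set of $\nu$ points, $\kappa$ of which are called centers, together with $D$ halving edges from each center to non-centers. We refer to these $\kappa D$ segments as its edges. After a rotation, none of them is vertical.

**Lemma 4.2.** Take a $(\nu,\kappa,D)$-star system with $D\ge8$, and let $r=\lfloor D/8\rfloor$. For every even $H\ge r$ there are a set $X_0$ of $N=3Dg\nu$ points in general position, an integer $k_0$, and disjoint subsets $G_e\subset X_0$, one for each edge $e$ and each identified with $G$, with the following property. For every edge $e$ and every cut $K$, the open halfplane below some non-vertical line

1. contains exactly $k_0$ points of $X_0$,
2. meets $G_e$ in $K$, and
3. contains all or none of $G_{e'}$ for each $e'\ne e$.

*Proof.* Represent each cut by one pair $(a,b)$ in which $b$ differs from all the numbers $y-ai/(4r)$. Let $u=(0,1)$. We choose $\lambda>0$ small, and then $\sigma,\tau>0$ small.

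*The points.* Every point of the star system will own $3Dg$ points of $X_0$.

- A non-center $v$ owns the points $v+\sigma(j+\tau l')u$, for integers $-D\le j<2D$ and $1\le l'\le g$.
- A center $p$ owns $g$ copies of $p+\lambda\sigma(j+\frac12)u$, for each integer $-D\le j<D$. It also owns the $D$ grids of its edges.

Consider an edge $e=pv$ with center $p$. Let $d_e$ be the number of other edges at $p$ whose second endpoint lies below the line of $e$. Put $m_e=\lfloor D/2\rfloor-d_e$, so that $|m_e|\le D/2$. The grid $G_e$ consists of the points
$$z_e(i,y)=\frac{p+\lambda_iv+\lambda\sigma(m_e+\tau y)u}{1+\lambda_i},\qquad\lambda_i=\lambda\Big(1+\frac{\tau i}{4r}\Big),\qquad(i,y)\in G.$$

*The halfplanes.* Given $e=pv$ and $K=G(a,b)$, put
$$l=g-|K|,\qquad t=a+\tau(l+\tfrac12),\qquad s=m_e-t+\tau b.$$
Take the line through $p+\lambda\sigma su$ and $v+\sigma tu$. Let $\psi(z)$ be the signed vertical height of $z$ above this line. The function $\psi$ is affine, with $\psi(p)=-\lambda\sigma s$ and $\psi(v)=-\sigma t$. As $\sigma,\tau\to0$, the line tends to the line of $e$. We now count the points with $\psi<0$.

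(a) On $G_e$ we have
$$(1+\lambda_i)\,\psi(z_e(i,y))=\lambda\sigma\tau\Big(y-\frac{ti}{4r}-b\Big).$$
For small $\tau$ this is negative exactly on $K$.

(b) A point owned by $v$ is below the line if and only if $j<a$, or $j=a$ and $l'\le l$. There are $g(a+D)+l$ such points.

(c) A non-grid point owned by $p$ is below the line if and only if $j+\frac12<s$. For small $\tau$ this means $j<m_e-a$. Since $|m_e-a|\le D$, there are $g(m_e-a+D)$ such points.

(d) The grid of another edge $pv'$ tends to the interior point $(p+\lambda v')/(1+\lambda)$ of that edge. So it lies entirely on the same side as $v'$. These grids contribute $gd_e$ points.

(e) Each of the other $\nu-2$ points of the star system lies off the line of $e$. By the choice of $\lambda$, and then of $\sigma$ and $\tau$, everything it owns lies on its side. These points contribute $3Dg(\nu-2)/2$.

The total is
$$k_0=g\big(2D+\lfloor D/2\rfloor+1\big)+3Dg(\nu-2)/2,$$
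which depends on neither $e$ nor $K$. There are finitely many chosen lines, and none passes through a point of $X_0$. A small perturbation therefore puts $X_0$ in general position and preserves all three properties. ∎

### 4.3 Lower bounds for F1 and MCC coresets

The lower bounds in this subsection allow the coreset to use any points of the plane, with any labels and any nonnegative weights.

**Lemma 4.3.** Suppose that a $(\nu,\kappa,D)$-star system exists with $D\ge8$, and that $\epsilon\le c/(D^{5/2}\nu)$. For each of the two measures the following hold.

(i) Some dataset needs $\Omega\big(\sqrt{\kappa D/\nu}\,/(\epsilon L)\big)$ points in every weak $\epsilon$-coreset at budget $n/2$.

(ii) Some dataset with $Y^+=Y^-$ needs $\Omega\big(\kappa\sqrt D/(\nu\epsilon L)\big)$ points, even if only the queries $q\in Q_{n/2}$ with $F_1(q)\ge0.9$ have to be served.

*Proof.* Apply Lemma 4.2 with a value of $H$ chosen below. Call its halfplanes the *test queries*. A *word* $\omega$ assigns a set $\omega_e\in\mathcal C$ to each edge $e$. Label the points of $\omega_e\subset G_e$ positive and all other points of $X_0$ negative. There are at least $2^{c\kappa Dg}$ words, and each has $Y_0=\kappa Dg/2$ positives.

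*Padding.* For (i), add $N-k_0$ negatives below all test lines and $k_0$ negatives above them. Then $n=2N$, every test query lies in $Q_{n/2}$, and $T'=\kappa/(12\nu)$.

For (ii), also relabel a fixed set of $N-Y_0$ of these added points as positive. Then add $9N$ positives below all test lines and $9N$ negatives above them. Now $n=20N$, and every test query has $T'=P'=1/2$ and $F_1\ge0.9$.

*Separation.* Suppose two words differ at $e$. Take the cut given by Lemma 4.1 and the corresponding test query. Every other grid contributes the same amount to $tp$ under both words, namely $0$ or $g/2$. So the two values of $tp$ differ by at least $\sqrt r/108$.

By (1), on the test queries both $MCC$ and $F_1/\sqrt{T'}$ are affine functions of $tp$. These functions do not depend on the word, and their slopes are at least $2/(n\sqrt{T'})$. Recall that $n\le60D\nu rH$, and let $H$ be the largest even integer with
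$$60D\nu rH\cdot\epsilon\sqrt{T'}\le\sqrt r/200.$$
The hypothesis on $\epsilon$ gives $H\ge\max(r,2)$ and $\log n=O(L)$. With this choice, any two words have scores that differ, on some test query, by more than twice the permitted error. Moreover,
$$\kappa Dg=\Theta\Big(\frac{\kappa\sqrt D}{\nu\,\epsilon\sqrt{T'}}\Big).\tag{2}$$

*Counting.* Call a number a *threshold* if it is the score given by (1) for some $tp\in\{0,\frac12,1,\dots,n\}$, with the above $T'$ and $P'$. The *pattern* of a coreset records whether its score is below, equal to or above each threshold, on each test query. Coresets for different words have different patterns, because the threshold midway between the two true scores separates them.

We bound the number of patterns of coresets with $m\le n$ points, allowing zero weights. There are at most $n^2$ test queries. So each coreset point has $O(n^4)$ possibilities for its label and for the set of test queries containing it. Fix these choices. All weighted counts are then linear forms in the $m$ weights.

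Writing $\widetilde{MCC}=A/\sqrt B$, its comparison with a threshold $\vartheta$ is decided by the signs of $A$, $B$ and $A^2-\vartheta^2B$. For $\tilde F_1$, two linear forms suffice. The pattern is thus determined by the signs of $O(n^3)$ polynomials of degree at most $4$ in $m$ variables. Any $M\ge m$ such polynomials have at most $(CM/m)^m$ sign vectors in $\{-,0,+\}^M$ (Warren 1968; Pollack and Roy 1993).

Hence there are $n^{O(m)}$ patterns, and some word needs $m=\Omega(\kappa Dg/\log n)$. Substituting the two values of $T'$ into (2) proves (i) and (ii). ∎

Part (ii) needs many centers of high degree, and Nivasch's construction has them. We use more than his count of edges, so the appendix recalls the proof.

**Lemma 4.4** (Nivasch 2008). For every $i\ge1$ there is a $(\nu,\kappa,D)$-star system with $D=2^{i+1}+1$, $\kappa\ge\nu/(3i+6)$ and $\nu\le2^{i^2/2+O(i)}$. In particular, $\varphi(x)/\log x\to\infty$.

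**Theorem 4.5.** For each of $F_1$ and MCC, there is a planar dataset with $Y^+=Y^-$ on which every weak $\epsilon$-coreset at budget $n/2$ has
$$\Omega\left(\frac{2^{\sqrt{L/2}}}{\epsilon\,L^{3/2}}\right)$$
points. This remains true if only queries with $F_1\ge0.9$ have to be served.

*Proof.* Use Lemma 4.4 with $i=\lfloor\sqrt{2L}\rfloor-C$. For a large enough integer constant $C$ we have $D^{5/2}\nu\le c/\epsilon$. Since $\kappa\sqrt D/\nu=\Omega(2^{i/2}/i)$, Lemma 4.3(ii) gives the bound. ∎

The test queries here have $tp=tn\ge0.45n$. They therefore lie in the query sets of both weak coreset theorems of Malaviya, Dasgupta, and Chhaya (2023), with constant parameters.

**Theorem 4.6.** $S(\epsilon)=\Omega\Big(\sqrt{\varphi(\epsilon^{-1/4})}\big/(\epsilon L^{3/2})\Big)$.

*Proof.* Let $\Phi=\varphi(\epsilon^{-1/4})$, and take $\nu\le\epsilon^{-1/4}$ points with $\Phi\nu$ halving edges. Split the points into two parts so that at least half of the edges go between the parts, and discard the other edges.

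Group the points of the first part by degree into ranges $[D,2D)$, where $D$ is a power of two. Some group, with $\kappa$ points, has $\kappa D=\Omega(\Phi\nu/L)$. Make its points the centers and keep $D$ edges at each. Since $\kappa\le\nu$ and $\Phi/L\to\infty$, we have $D\ge8$. Also $D^{5/2}\nu\le\nu^{7/2}\le c/\epsilon$. Now apply Lemma 4.3(i). ∎

*Remark.* If the budget is not fixed, one can apply the proof of Lemma 4.3 to a single padded grid with $H=r$. This gives $\Omega(\epsilon^{-4/3}/L)$, which is essentially Alexander's bound. Theorem 5.4 below shows that this bound fails for a fixed budget.

### 4.4 Lower bound for single-crossing scores

Give the point $p=(p_1,p_2)$ the score $f_p(\theta)=p_2-\theta p_1$. The halfplanes below non-vertical lines are then the sets $\{p:f_p(\theta)<b\}$. More generally, call a family of continuous scores $f_p$ on an interval *single-crossing* if any two of them agree at most once. Queries and coresets are defined as before, with coresets now being weighted subsets of the data.

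We use the following result of arXiv:2612.34200. For some $c_0>0$, there are arbitrarily large simple arrangements of $\nu$ pseudolines with at least $\nu^{1+c_0}$ halving crossings, that is, crossings with equally many pseudolines above and below.

**Theorem 4.7.** For each of $F_1$ and MCC, and for arbitrarily small $\epsilon$, some dataset with single-crossing scores needs $\Omega(\epsilon^{-1-c_0/8}/L^{3/2})$ points in every weak $\epsilon$-coreset at budget $n/2$.

*Proof.* Draw the arrangement as a wiring diagram. This gives piecewise linear functions $f_p$ on $[0,1]$, any two of which cross once, transversally, at an interior point that is not a breakpoint. Put $\epsilon=\nu^{-4}$, and extract centers and edges from the halving crossings as in Theorem 4.6.

In Lemma 4.2, replace each point $p$ by $f_p$, and replace $u$ by the constant function $1$. A query $(\theta,b')$ defines the affine functional $\psi(f)=f(\theta)-b'$. By transversality, some query near the crossing of $f_p$ and $f_v$ has $\psi(f_p)=-\lambda\sigma s$ and $\psi(f_v)=-\sigma t$. The counts (a)–(e) are then unchanged.

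It remains to check that the new functions are single-crossing. The difference of two of them is either constant or, after scaling, a small piecewise $C^1$ perturbation of one of the following:

- the difference of their owners, if the owners differ;
- $f_v-f_{v'}$, if they lie in the grids of distinct edges $pv$ and $pv'$;
- $f_v-f_p$, if one lies in the grid of $pv$, and the other lies in the same grid or is a non-grid function owned by $p$.

For two functions in different columns of one grid, the coefficient of $f_v-f_p$ has order $\lambda\tau$ and the constant term is $O(\lambda\sigma\tau)$. So the scaled perturbation is $O(\sigma)$, with constants depending on $D$ and $H$. Every non-constant difference therefore has exactly one zero.

Separate identical copies by adding tiny constants, and use distinct constant functions for the padding. The proof of Lemma 4.3(i) now applies. ∎

## 5 Weak coreset for queries with a fixed budget

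Our tool is the partial coloring lemma. The form below follows from Theorem 4 in the arXiv version of Lovett and Meka (2015), by compactness.

**Theorem 5.1** (Lovett and Meka 2015). Let $v_1,\dots,v_J\in\mathbb R^m$ and $c_1,\dots,c_J\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le m/16$. Then some $x\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle x,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.

A *$k$-set* is a set $X\cap q$ with $q\in Q_k$. A *$\delta$-bracket* is a pair $A\subseteq B\subseteq X$ with $|B\setminus A|\le\delta n$. It *covers* a set $R$ if $A\subseteq R\subseteq B$.

**Lemma 5.2.** For $0<\delta\le1/2$ and $k\in[n/4,3n/4]$, the $k$-sets can be covered by
$$O\big(\min\{\delta^{-4/3},\ \delta^{-1}\varphi(C\delta^{-2})\}\big)$$
$\delta$-brackets.

*Proof.* We may assume that $n$ is large in terms of $\delta$ and that $X$ is generic. To see this, replace every point by equally many nearby generic copies. A bracket $(A',B')$ that covers the copies of a $k$-set yields a bracket for $X$: let $A$ be the points with some copy in $A'$, and $B$ the points with all copies in $B'$.

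By reflection it suffices to cover the sets $R_k(\theta)$, where $R_j(\theta)$ consists of the $j$ points with the lowest scores $f_p(\theta)$ at a generic $\theta$.

Put $\Delta=\delta n/8$. A *track at height $j$* is a sequence $\theta_0<\dots<\theta_\ell$, with all crossings of scores inside $(\theta_0,\theta_\ell)$, together with sets $U_i=\{p\in X:f_p(\theta_i)<b_i\}$ such that
$$\big||U_i|-j\big|\le\Delta,\qquad|U_i\triangle U_{i+1}|\le\Delta.$$
Scores are linear in $\theta$. So throughout $[\theta_i,\theta_{i+1}]$, every point of $U_i\cap U_{i+1}$ has a lower score than every point outside $U_i\cup U_{i+1}$. This has two consequences on that interval.

- If $j=k-2\Delta$, the union has at most $k$ points. So $R_k(\theta)$ contains the intersection, which has at least $k-4\Delta$ points.
- If $j=k+2\Delta$, the intersection has at least $k$ points. So $R_k(\theta)$ lies in the union, which has at most $k+4\Delta$ points.

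Overlaying two such tracks, of lengths $\ell$ and $\ell'$, gives a cover by $O(\ell+\ell')$ $\delta$-brackets. We construct short tracks in two ways.

*First construction.* Each change of $R_j(\theta)$ exchanges two points. Join them by a segment. As $\theta$ grows, a point alternately enters and leaves $R_j(\theta)$, so its segments, in order of slope, alternately go left and right. The segments for one $j$ therefore split into at most $n$ convex chains, and also into at most $n$ concave chains (Dey 1998).

A convex chain and a concave chain cross at most twice. So the segments for the $\Theta(\Delta)$ integers within $\Delta$ of the desired height have $O(n^2\Delta^2)$ crossings in total. The crossing lemma says that a graph with $n$ vertices and $E\ge4n$ edges has at least $E^3/(64n^2)$ crossings. Hence there are $O(n^{4/3}\Delta^{2/3})$ segments, and for one of these integers the set changes only $O(n^{4/3}\Delta^{-1/3})$ times. Recording it after every $\lfloor\Delta/2\rfloor$ changes gives a track of length $O(\delta^{-4/3})$.

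*Second construction.* Choose $X'\subseteq X$ of size $s=\Theta(\delta^{-2})$, with $s\ge64/\delta$, that approximates within $\delta/32$ the fraction of points in every halfplane and in every symmetric difference of two halfplanes. Such a set exists because these ranges have bounded VC dimension (Li, Long, and Srinivasan 2001).

Let $j'$ be the integer nearest to $js/n$. The set of the $j'$ lowest points of $X'$ changes at most $2s\,\varphi(2s)$ times. Indeed, adding $|s-2j'|$ points far above or far below turns all the corresponding segments into halving edges. Record a halfplane defining this set after every $\lfloor\delta s/32\rfloor$ changes.

On $X$, each recorded halfplane contains $j\pm(\delta n/32+n/s)$ points. Consecutive ones differ in at most $3\delta n/32$ points. They form a track of length $O(\varphi(2s)/\delta)$. ∎

**Lemma 5.3.** Suppose that the $k$-sets are covered by at most $M$ $\delta$-brackets, where $M\ge2$, and let $Z\subseteq X$. There are weights $w\ge0$ on $Z$, of which $O(M)$ are nonzero, such that $w(Z)=|Z|$ and every $k$-set $R$ satisfies
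$$\big|w(R\cap Z)-|R\cap Z|\big|\le C\sqrt{|Z|\,n\,\delta\,\frac{\log M}{M}}.$$

*Proof.* Start with unit weights on $Z$ and zero weights elsewhere. We shrink the support while keeping $w(Z)$, $w(A)$ and $w(B)$ fixed for every bracket $(A,B)$.

Suppose the support has size $s>200M$. Let $I$ be its $\lfloor s/2\rfloor$ lightest points. Each has weight at most $2|Z|/s$. For $U\subseteq X$ put $v_U=(w_p\mathbf 1[p\in U])_{p\in I}$. Apply Theorem 5.1 to two groups of vectors.

- The at most $2M+1$ vectors $v_Z,v_A,v_B$ get the parameter $0$.
- The vectors $v_{R\setminus A}$, where $(A,B)$ covers the $k$-set $R$, get the parameter $4\sqrt{\ln(Ms^2)}$. There are at most $Ms^2$ distinct ones, since halfplanes cut at most $s^2$ subsets from $I$.

The hypothesis holds because $2M+2\le|I|/16$. After replacing $x$ by $-x$ if necessary, at least $|I|/4$ coordinates equal $-1$. Replace $w_p$ by $w_p(1+x_p)$ for $p\in I$. The fixed sums do not change, and the support shrinks to at most $8s/9$.

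For a $k$-set $R$ covered by $(A,B)$,
$$\|v_{R\setminus A}\|_2^2\le\frac{2|Z|}s\,w(B\setminus A)\le\frac{2|Z|\,\delta n}s.$$
So $w(R)$ changes by $O\big(\sqrt{|Z|\,n\,\delta\log s/s}\big)$. Repeat until $s\le200M$. The support sizes decrease geometrically, so the errors sum to the stated bound. ∎

**Theorem 5.4.**
$$S(\epsilon)=O\Big(\min\Big\{\epsilon^{-8/7}L^{4/7},\ \ \epsilon^{-1}\sqrt{\varphi(\epsilon^{-2})\,L}\Big\}\Big),$$
and one weighted subset serves both measures.

*Proof.* Apply Lemma 5.3 to each class, and put $\eta=C\sqrt{\delta\log M/M}$. The coreset has $O(M)$ points and preserves $n$ and $T'$. For $q\in Q_k$,
$$|\widetilde{tp}-tp|\le\eta n\sqrt{T'},\qquad|\widetilde{fp}-fp|\le\eta n\sqrt{1-T'}.$$
So $P'\in[1/4,3/4]$ changes by at most $2\eta$. For small $\eta$, (1) shows that $F_1$ changes by $O(\eta\sqrt{T'})$.

For MCC, rewrite (1) as
$$MCC=\frac1{\sqrt{P'(1-P')}}\left(\sqrt{\frac{1-T'}{T'}}\,\frac{tp}n-\sqrt{\frac{T'}{1-T'}}\,\frac{fp}n\right).$$
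The expression in parentheses has absolute value at most $1/2$, and it changes by at most $2\eta$. So MCC changes by $O(\eta)$. It remains to make $\eta\le c\epsilon$.

For the first bound, take $\delta=c(\epsilon^2/L)^{3/7}$ and $M=\Theta(\delta^{-4/3})$.

For the second, let $\Phi=\varphi(\epsilon^{-2})$ and $\delta=c\epsilon\sqrt{\Phi/L}$. Then $\delta\le1/2$, because $\Phi\le\epsilon^{-2}$. Since $\Phi/L\to\infty$, we also have $C\delta^{-2}\le\epsilon^{-2}$. Lemma 5.2 therefore allows $M=\Theta(\Phi/\delta)=\Theta(\sqrt{\Phi L}/\epsilon)$.

In both cases $\log M=O(L)$, and $\eta/\epsilon$ is as small as required once the constant in $\delta$ is small enough. ∎

**Corollary 5.5.** Let
$$\alpha=\limsup_{x\to\infty}\frac{\log\varphi(x)}{\log x},\qquad\beta=\limsup_{\epsilon\to0}\frac{\log S(\epsilon)}{\log(1/\epsilon)}.$$
Then $1+\alpha/8\le\beta\le1+\min\{\alpha,1/7\}$. In particular, for either measure, $S(\epsilon)=\epsilon^{-1-o(1)}$ if and only if the halving lines conjecture holds.

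*Proof.* Combine Theorems 4.6 and 5.4. The conjecture is the statement $\alpha=0$. ∎

## 6 Conclusion

Fixing the number of predicted positives lowers the size of planar weak coresets for F1 and MCC below both the sampling bound $\epsilon^{-2}$ and the discrepancy bound $\epsilon^{-4/3}$. It cannot lower it to $\epsilon^{-1}\,\mathrm{polylog}(1/\epsilon)$, and reaching $\epsilon^{-1-o(1)}$ is equivalent to the halving lines conjecture.

Three questions are not settled here. First, our two bounds evaluate $\varphi$ at different powers of $1/\epsilon$, and it would be good to match them. Second, Theorem 4.6 may produce imbalanced data, so we do not know whether near-linear coresets for balanced data alone imply the conjecture. Third, one may ask whether halving hyperplanes play the same role in higher dimensions.

## Appendix: Proof of Lemma 4.4

The construction is Nivasch's. Say that a star system is *$\rho$-good*, for an integer $\rho\ge1$, if every edge $e$ has the following two properties.

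(A) The line of $e$ strictly bisects the other centers, and it strictly bisects the other non-centers.

(B) For every other edge $e'$, the interior points that divide $e'$ into $2^\rho$ equal parts all lie strictly on one side of that line. Each side receives equally many edges $e'$.

Stage $0$ is a single non-vertical edge with one center. It is $\rho$-good for every $\rho$. We build a $\rho$-good stage $i$ from a $(\rho+1)$-good stage $i-1$.

Let $a=2^i$. Replace each non-center by $a$ points and each center by $a+1$ points. These children form a vertical progression with small spacing $\sigma$, symmetric about the old point, and all of them are non-centers. The new centers are the midpoints of the old edges. Join the midpoint of each old edge $e$ to the $2a+1$ children of its endpoints.

Consider the line of a new edge that comes from $e$. It tends to the line of $e$ as $\sigma\to0$. Reflection in the midpoint of $e$ interleaves the two progressions, so exactly $a$ of their other $2a$ points lie strictly on each side. The children of the other old points are bisected because of (A), and the other midpoints are bisected because of (B). This proves (A) for the new system.

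The other $2a$ edges at the same center split evenly, as their endpoints do. The division points of a new edge that comes from $e'\ne e$ tend to interior points dividing $e'$ into $2^{\rho+1}$ equal parts. So all $2a+1$ such edges fall on the side of $e'$. This proves (B).

Let stage $i$ have $\nu_i$ points, $\kappa_i$ centers and $m_i$ edges. Then
$$\kappa_i=m_{i-1},\qquad m_i=(2^{i+1}+1)m_{i-1},\qquad\nu_i=2^i\nu_{i-1}+\kappa_{i-1}+m_{i-1}\le2^i\nu_{i-1}+2m_{i-1}.$$
Hence $\nu_i/m_i\le\nu_{i-1}/(2m_{i-1})+2^{-i}$. Since $\nu_0/m_0=2$, induction gives $\nu_i/m_i\le(i+2)2^{-i}$. It follows that $\nu_i/\kappa_i\le3(i+2)$ and $\nu_i\le2m_i\le2^{i^2/2+O(i)}$. Finally, $\varphi(\nu_i)\ge2^i/(i+2)$, which gives $\varphi(x)/\log x\to\infty$. ∎
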